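# Central limit theorem for matrix products and quantum channels driven by discrete mixing noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider products of matrices that are bounded and have bounded inverses. The matrices are selected by a stationary noise which is discrete, has finite entropy, and is $\beta$-mixing at a rate $O(n^{-a})$ with $a>1$. We prove a polynomial large deviation bound for all singular values, and a central limit theorem for the logarithm of the norm whenever the top Lyapunov exponent is simple. No positivity, irreducibility or Markov property is assumed. If the noise is non-constant and has a finite alphabet, then for almost every choice of the matrices the top exponent is simple and the variance is positive. Consequently, for almost every finite family of quantum channels switched by such a noise, the trace distance between two distinct evolving states is asymptotically log-normal. The hypothesis on the values of the noise cannot be dropped. For every subexponential rate we construct strictly positive qubit channels, $\beta$-mixing at that rate and with simple Lyapunov spectrum, for which the logarithm of the contraction coefficient has no non-degenerate Gaussian limit under any normalization.

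## 1. Introduction and main results

One step in the evolution of an open quantum system is described by a *quantum channel*, a completely positive trace preserving map on the $D\times D$ matrices. When the channel $\varphi_n$ applied at time $n$ is selected by a stationary ergodic noise, the compositions $\Phi^{(n)}=\varphi_n\circ\cdots\circ\varphi_1$ form an *ergodic quantum process*. Movassagh and Schenker [MS] showed that an eventually strictly positive process forgets its initial state exponentially fast. Pathirana and Schenker [PS] added integrability and mixing hypotheses and proved a central limit theorem for $\ln\langle Y,\Phi^{(n)}(X)\rangle$, for positive maps that need not preserve the trace. Their theorem extends those of Furstenberg and Kesten [FK] and Hennion [He] on matrices with non-negative entries.

For channels, the limit law in [PS] has variance zero. What does fluctuate is the approach to equilibrium, measured by
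$$\ln\|\Phi^{(n)}(X)-\Phi^{(n)}(X')\|_1 .$$
Its exponential rate is studied in [MS, Pa1]. The central limit theorems of [Pa2, HP] concern other quantities, namely measurement records and posterior states. The difference $X-X'$ is traceless, and on traceless matrices a channel can act as any sufficiently small linear map, so there is no invariant cone. This raises a general question. Does the central limit theorem for mixing products survive when positivity is replaced by a gap in the Lyapunov spectrum?

The results without positivity that we know of require much more than a mixing rate. For independent matrices there are the theorems of Le Page [LP] and Benoist and Quint [BQ]. Barrientos and Malicet [BM] recently showed that, for independent matrices with an exponential moment, a simple top exponent suffices. Markov and Gibbs noise are treated, under irreducibility hypotheses, in [Bou, PP]. Gouëzel and Stoyanov [GS] proved exponential large deviation bounds without irreducibility for locally constant cocycles over Gibbs measures.

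The obstacle is that mixing controls two stretches of noise separated by a gap, but says nothing about the matrices inside the gap. In a sum, a short gap has little effect. In a product, it can turn the direction expanded by the past into a direction contracted by the future, and so undo a long stretch of growth.

We show that the answer depends on the values taken by the noise. Discrete noise of finite entropy can fill a gap in only exponentially many typical ways. This turns out to be too few, and for bounded invertible matrices with a simple top exponent the central limit theorem holds under polynomial $\beta$-mixing. Continuous noise can aim precisely, and then no subexponential mixing rate suffices.

The plan is as follows:

1. In §2 we state the results.
2. In §3 we collect background material and prove a counting lemma.
3. In §4 we prove the large deviation estimate, Theorem 1.
4. In §5 we prove the central limit theorem, Theorem 2.
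5. In §6 we prove Theorem 3, on generic families, and its corollary for channels.
6. In §7 we construct the counterexample, Theorem 4.

## 2. Formal statement of the main results

### 2.1 Noise and matrix products

Let $(x_n)_{n\in\mathbb Z}$ be a stationary sequence, realized on its path space with shift $\theta$. Put $\mathcal F_n=\sigma(x_k:k\le n)$ and $\mathcal F^n=\sigma(x_k:k\ge n)$. For random elements $U,W$, let $\beta(U,W)$ be the total variation distance between their joint law and the product of their laws, normalized to lie in $[0,1]$. The *$\beta$-mixing coefficients* of the noise are
$$\beta_n=\beta\big((x_k)_{k\le0},(x_k)_{k\ge n}\big).$$

Let $V$ be a Euclidean space of dimension $d\geq 2$, with norm $|\cdot|$, and let $g_n=g(x_n)\in GL(V)$. For $m\le n$ write
$$G_{m,n}=g_n\cdots g_{m+1},\qquad G_{n,m}=G_{m,n}^{-1},\qquad G_n=G_{0,n}.$$

**Assumption 1.** There is $B\ge1$ such that $\|g_0\|\le e^B$ and $\|g_0^{-1}\|\le e^B$ almost surely.

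**Assumption 2.** The variable $x_0$ takes countably many values and has finite Shannon entropy.

**Assumption 3.** There is $a>1$ such that $\beta_n=O(n^{-a})$.

Assumptions 1 and 2 are automatic for a finite alphabet. Assumption 3 implies that $\theta$ is mixing. The threshold $a=1$ is already the critical one for sums of bounded scalars [Da]. We write $s_1\ge\dots\ge s_d$ for singular values and $\lambda_j=\lim_n\frac1n\ln s_j(G_n)$ for the Lyapunov exponents.

### 2.2 Large deviations and the central limit theorem

**Theorem 1 (Large deviations).** *Suppose that Assumptions 1–3 hold. For every $\delta>0$ there is $C<\infty$ such that, for all $j\le d$ and $n\ge2$,*
$$\mathbb P\big(|\ln s_j(G_n)-n\lambda_j|>\delta n\big)\le C\Big(\frac{\ln n}{n}\Big)^a .$$

**Theorem 2 (Central limit theorem).** *Suppose that Assumptions 1–3 hold and that $\lambda_1>\lambda_2$. There is $\sigma\in[0,\infty)$ such that*
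$$\frac{\ln\|G_n\|-n\lambda_1}{\sqrt n}\ \xrightarrow{\ d\ }\ \mathcal N(0,\sigma^2).$$
*For Lebesgue almost all $u,v\in V$, the same holds with $|G_nv|$ or $|\langle u,G_nv\rangle|$ in place of $\|G_n\|$.*

**Remark.** Let $V$ be the space of Hermitian matrices and let the $g_n=\varphi_n$ be positive maps. For positive definite $X,Y$, the quantity $\langle Y,\Phi^{(n)}(X)\rangle$ is comparable to $\|G_n\|$. For such $X,Y$, Theorem 2 therefore gives the conclusion of [PS] with eventual strict positivity replaced by $\lambda_1>\lambda_2$. It does not contain the results of [PS], which allow singular and unbounded maps, continuous noise, and $\alpha$-mixing.

### 2.3 Generic families and quantum channels

For generic matrices, the hypothesis $\lambda_1>\lambda_2$ can be removed.

**Theorem 3.** *Suppose that $x_0$ takes values in $\{1,\dots,r\}$ and is not almost surely constant, and that Assumption 3 holds. Suppose that the $rd^2$ entries of $g(1),\dots,g(r)$ in some basis are algebraically independent over $\mathbb Q$. Then $\lambda_1>\lambda_2$ and $\sigma>0$, and Theorem 2 holds for all non-zero $u,v$.*

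Earlier criteria for simplicity [GR, GM, AV, BF] use independence, or some form of product structure between past and future. Here the conditional probabilities of the noise may vanish and may depend discontinuously on the past.

Let $\mathbb S_D$ be the set of $D\times D$ density matrices, $\|\cdot\|_1$ the trace norm, and $\langle Y,X\rangle=\operatorname{tr}Y^*X$. The channels form a convex body in a real affine space, which we equip with Lebesgue measure.

**Corollary (Loss of memory).** *Let $D,r\ge2$. Almost every $r$-tuple of channels $(\phi_1,\dots,\phi_r)$ has the following property. Let $\varphi_n=\phi_{x_n}$, where $(x_n)$ is any non-constant noise in $\{1,\dots,r\}$ satisfying Assumption 3. Then there are $\lambda<0$ and $\sigma>0$ such that, for all distinct $X,X'\in\mathbb S_D$,*
$$\frac{\ln\|\Phi^{(n)}(X)-\Phi^{(n)}(X')\|_1-n\lambda}{\sqrt n}\ \xrightarrow{\ d\ }\ \mathcal N(0,\sigma^2).$$
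*The same limit holds if the trace distance is replaced by either of the following:*

1. *$|\langle Y,\Phi^{(n)}(X)-\Phi^{(n)}(X')\rangle|$, for any Hermitian $Y$ that is not a multiple of the identity;*
2. *$\|\Phi^{(n)}(X)-Z_n\|_1$, for all but countably many $X$, where $Z_n=\lim_k\varphi_n\circ\cdots\circ\varphi_{-k}(\mathbb I/D)$ is the equilibrium state.*

### 2.4 Continuous noise

Let $R(x)$ be the rotation of $\mathbb R^2$ by the angle $x$, and let $\Delta=\operatorname{diag}(e,e^{-1})$.

**Theorem 4.** *Let $b_n>0$ satisfy $\frac1n\ln b_n\to0$, and let $r_n=o(n)$. There is a stationary sequence of angles $x_n\in[0,\pi)$, with $\beta_n\le b_n$ for all $n\geq1$, such that the matrices $g_n=R(x_n)\Delta$ have the following properties.*

1. *$\lambda_1=-\lambda_2\ge\frac12$.*
2. *There are $n_k\to\infty$, real numbers $a_k$, and positive numbers $N_k\ge r_{n_k}$ such that $(a_k-\ln\|G_{n_k}\|)/N_k$ converges in distribution to a Poisson variable of mean one.*

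By the convergence of types theorem, $\ln\|G_n\|$ then has no non-degenerate Gaussian limit under any centering and scaling. If $r_n/\sqrt n\to\infty$, no centering makes it tight on the scale $\sqrt n$.

To obtain channels, let $\varphi_n$ be the qubit Pauli channel with Bloch matrix $\frac15\operatorname{diag}(e,e^{-1},1)$, followed by the rotation by $x_n$ about the third axis. These channels are strictly positive and invertible as linear maps, and their Lyapunov exponents are distinct. The trace norm contraction coefficient of $\Phi^{(n)}$ is $5^{-n}\|G_n\|$, so its logarithm violates the central limit theorem.

A continuous cocycle without exponential large deviations is constructed in [GS, Appendix A]. In Theorem 4 the mixing rate is imposed on the matrices themselves. We do not know whether exponential $\beta$-mixing can replace Assumption 2 in Theorem 2.

## 3. Background results: Oseledets subspaces, mixing, and a counting lemma

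Constants $C$ may change from line to line. A sequence of random objects $z_n=z_0\circ\theta^n$ is called *equivariant* if $z_n=g_nz_{n-1}$ almost surely.

### 3.1 Oseledets subspaces

Suppose that $\theta$ is ergodic and Assumption 1 holds. The multiplicative ergodic theorem [Ar] gives an equivariant splitting $V=E_n\oplus S_n$, with $E_n$ measurable for $\mathcal F_n$ and $S_n$ measurable for $\mathcal F^{n+1}$. Almost surely:

- $\frac1n\ln|G_nv|\to\lambda_1$ uniformly over unit vectors $v\in E_0$;
- $\limsup_n\frac1n\ln\|G_n|_{S_0}\|<\lambda_1$;
- the angle between $E_n$ and $S_n$ is $e^{o(n)}$.

Let $\mathsf u(G)$ be the image under $G$ of a most expanded line. If $\lambda_1>\lambda_2$, then $\mathsf u(G_{-n,0})\to E_0$ and $\mathsf u(G_n^T)\to S_0^\perp$. The singular value decomposition gives $\sin\angle(Gv,\mathsf u(G))\le s_2(G)|v|/|Gv|$. Hence, if $\|g^{\pm1}\|\le e^B$,
$$\sin\angle\big(\mathsf u(Gg),\mathsf u(G)\big)\le e^{2B}\,s_2(G)/s_1(G).\tag{3.1}$$

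### 3.2 Mixing coefficients

The following facts are immediate from the definition of $\beta$; see also [Br]. Taking functions of $U$ and of $W$ does not increase $\beta(U,W)$. Adjoining an independent i.i.d. sequence to a process does not change $\beta_n$ for $n\ge1$. If the laws of $(U,W)$ and $(U',W')$ are within $\eta$ in total variation, then
$$\beta(U,W)\le\beta(U',W')+3\eta.\tag{3.2}$$
If $f$ is $\mathcal F^n$-measurable, then
$$\big\|\mathbb E[f|\mathcal F_0]-\mathbb Ef\big\|_{L^1}\le2\beta_n\|f\|_\infty.\tag{3.3}$$

### 3.3 A counting lemma

Let $(y_n)$ be stationary and countably valued, with mixing coefficients $\beta^y_n$, and let $\mu$ denote the law of its finite words. Given $m,\ell\ge1$, put $t_i=i(m+\ell)$. We call $(t_{i-1},t_{i-1}+m]$ the $i$-th *gap* and $(t_{i-1}+m,t_i]$ the $i$-th *block*. Let $\mathbf y_i$ be the word in the $i$-th block, and let $\mathbf p_i=(y_1,\dots,y_{t_{i-1}})$.

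Call $i$ *irregular* if the conditional probability of the observed word $\mathbf y_i$, given $\mathbf p_i$, exceeds $2\mu(\mathbf y_i)$. Otherwise call it *regular*.

**Lemma 3.1.** *Let $\delta\in(0,1)$, $\epsilon=\frac12(2e)^{-1/\delta}$ and $K\geq1$.*

1. *The probability that more than $\delta K$ indices $i\le K$ are irregular is at most $2\beta^y_m/\delta$.*
2. *Let $\mathcal B_i$ be a set of words of length $\ell$, determined by $\mathbf p_i$, with $\mu(\mathcal B_i)\le\epsilon$. The probability that more than $\delta K$ indices $i\le K$ are regular and satisfy $\mathbf y_i\in\mathcal B_i$ is at most $e^{-K}$.*

*In particular, for a fixed set $\mathcal B$ with $\mu(\mathcal B)\le\epsilon$,*
$$\mathbb P\big(\#\{i\le K:\mathbf y_i\in\mathcal B\}>2\delta K\big)\le e^{-K}+2\beta^y_m/\delta.\tag{3.4}$$

*Proof.* The product of the laws of $\mathbf p_i$ and $\mathbf y_i$ gives the set of irregular pairs at most half of its true probability. That probability is therefore at most $2\beta^y_m$, and Markov's inequality gives (1).

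In (2), the event for the index $i$ is determined by $\mathbf p_{i+1}$ and has conditional probability at most $2\epsilon$ given $\mathbf p_i$. Summing over sets of indices gives the bound $2^K(2\epsilon)^{\delta K}=e^{-K}$. ∎

## 4. Proof of the large deviation estimate

Assumptions 1–3 are in force, and we write $\lambda=\lambda_1$. The main task is a lower bound for $\|G_n\|$.

For independent matrices, the fixed vectors that grow slowly lie in a deterministic invariant subspace [FKi]. For mixing noise, its place is taken by a random subspace with countably many values. We first show that any such subspace can be read from a finite window of the noise, with an error as small as the mixing rate.

### 4.1 Countably valued equivariant subspaces

**Proposition 4.1.** *Let $L_n$ be an equivariant subspace taking countably many values. There is $C<\infty$ such that, for every $N\ge1$, some function $T$ of $x_{-N},\dots,x_N$ satisfies $\mathbb P(T\ne L_0)\le CN^{-a}$.*

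*Proof.* Call a subspace valued function $T$ of $x_{-N},\dots,x_N$ an *estimator of radius $N$*. Applying it at time $jN$ and transporting the result to time $0$ gives
$$T_j=G_{jN,0}\,(T\circ\theta^{jN}).$$
Let $A_j=\{T_j\ne T_{j+1}\}$. The numbers $p=\mathbb P(T_j\ne L_0)$ and $q=\mathbb P(A_j)$ do not depend on $j$, and $q\le2p$. The event $A_j$ depends only on the $x_i$ with $(j-1)N\le i\le(j+2)N$. Thus
$$\mathbb P(A_j\cap A_k)\le q^2+\beta_{(|j-k|-3)N}\qquad\text{for }|j-k|\ge4.\tag{4.1}$$

*Step 1: lasting changes are rare.* Let
$$W_j=A_j\cap A_{j-1}^c\cap A_{j-2}^c\cap A_{j-3}^c\cap\{T_j\ne T_{j+4}\},\qquad w=\mathbb P(W_j).$$
Fix $M\ge4$. For $0\le j\le M-4$, remove from $W_j$ all the events $A_k$ with $0\le k<M$ and $|k-j|\ge4$. On what remains, $j$ is the first index in $[0,M)$ for which $A_j$ occurs, and $T_0=T_j\ne T_{j+4}=T_M$. The remaining events are therefore disjoint subsets of $\{T_0\ne T_M\}$, which has probability at most $2p$. By (4.1),
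$$(M-3)\Big(w-Mq^2-2\sum_{i\ge1}\beta_{iN}\Big)\le2p .$$
If $q=0$ then $w=0$. Otherwise take $M=3+\lceil\sqrt p/q\rceil$. Since $a>1$, in both cases
$$w\le11\sqrt p\,q+CN^{-a}.\tag{4.2}$$

*Step 2: majority vote.* Let $T'$ be the majority value among $T_{-4},T_0,T_4$, or $T_0$ if all three differ. This is an estimator of radius $5N$, and $\mathbb P(T'\ne T)\le4q$. Its transport $T_1'$ from time $5N$ is formed in the same way from $T_1,T_5,T_9$.

Suppose that no $W_j$ occurs for $-7\le j\le8$, and that no $A_j\cap A_k$ occurs for $j,k\in[-10,8]$ with $|j-k|\ge4$. We claim that $T_0'=T_1'$. This is clear if no $A_k$ with $-4\le k\le8$ occurs. Otherwise, let $j$ be the first index in $[-10,8]$ for which $A_j$ occurs. Then $j\ge-7$, and all such indices lie in $[j,j+3]$. Since $W_j$ fails, $T_j=T_{j+4}$. So the $T_i$ with $i\in[-4,9]\setminus\{j+1,j+2,j+3\}$ coincide. Each vote involves at most one excluded index, and the claim follows.

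By (4.1) and (4.2), the number $q'=\mathbb P(T_0'\ne T_1')$ satisfies
$$q'\le C_1\big(\sqrt p\,q+N^{-a}\big),\tag{4.3}$$
where $C_1$ depends only on the mixing rate.

*Step 3: iteration.* Fix $p_*\in(0,1)$ with $C_1\sqrt{p_*}\le\frac125^{-a}$. Since $L_0$ is countably valued, it has estimators with arbitrarily small error. Choose one, $T^{(0)}$, with radius $N_0$ and error $p_0$ such that
$$Q:=2p_0+2\cdot5^aC_1N_0^{-a}\quad\text{satisfies}\quad p_0+5Q\le p_* .$$
Iterating Step 2 gives estimators $T^{(k)}$ of radius $N_k=5^kN_0$, with parameters $p_k,q_k$. Using (4.3) and $p_{k+1}\le p_k+4q_k$, induction gives $q_k\le Q5^{-ak}$ and $p_k\le p_*$ for all $k$. Thus $T^{(k)}$ is almost surely eventually constant, and its limit $T^\infty$ satisfies
$$\mathbb P(T^{(k)}\ne T^\infty)\le5Q\,5^{-ak}.$$

It remains to show that the event $F=\{T^\infty\ne L_0\}$ is null. We have $\mathbb P(F)\le p_*<1$, and
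$$\mathbb P(F\triangle\theta^{-N_k}F)\le q_k+2\,\mathbb P(T^{(k)}\ne T^\infty)\to0 .$$
Since $\theta$ is mixing, the left side tends to $2\mathbb P(F)(1-\mathbb P(F))$. Hence $\mathbb P(F)=0$. This proves the proposition for the radii $N_k$, and so for all radii. ∎

### 4.2 The exceptional subspace

Let $\Gamma$ be the countable group generated by the values of $g_0$. Among countable sets $\mathcal D\subset V$, choose one maximizing $\mathbb E\dim\operatorname{span}(\mathcal D\cap S_0)$. The union of a maximizing sequence is such a set. Replacing $\mathcal D$ by $\Gamma\mathcal D$, we may suppose that it is $\Gamma$-invariant. Then
$$L_n=\operatorname{span}(\mathcal D\cap S_n)$$
is a proper, equivariant, countably valued subspace. Comparing $\mathcal D$ with $\mathcal D\cup\{v\}$ shows that
$$\mathbb P(v\in S_0\setminus L_0)=0\qquad\text{for every }v\in V.\tag{4.4}$$

From now on let $y_n=(x_n,L_n)$. By equivariance, $(y_k)_{k\le0}$ is determined by $L_0$ and $(x_k)_{k\le0}$, while $(y_k)_{k\ge n}$ is determined by $L_n$ and $(x_k)_{k\ge n}$. Proposition 4.1 with radius $\lfloor n/3\rfloor$, together with (3.2), gives
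$$\beta^y_n=O(n^{-a}).\tag{4.5}$$

Write $|v|_L$ for the distance from $v$ to a subspace $L$. Then $|g_nv|_{L_n}\ge e^{-B}|v|_{L_{n-1}}$. The word $(y_1,\dots,y_n)$ determines $G_n$, $L_0$ and $L_n$. Let $\mathcal S_n^\eta(v)$ be the set of words for which
$$|G_nv|_{L_n}<e^{n(\lambda-\eta)}|v|_{L_0}.$$

**Lemma 4.2.** *For every $\eta>0$, $\ \sup_v\mu(\mathcal S_n^\eta(v))\to0$ as $n\to\infty$.*

*Proof.* By §3.1, with probability tending to one, all $v$ satisfy
$$|G_nv|_{L_n}\ge|G_nv|_{S_n}\ge e^{n(\lambda-\eta/2)}|v|_{S_0}.$$
So it suffices to show that $\sup_v\mathbb P(|v|_{S_0}<t|v|_{L_0})\to0$ as $t\downarrow0$.

On the event $\{L_0=L\}$, neither distance changes when an element of $L$ is added to $v$. We may thus take $v$ in the unit sphere of $L^\perp$. On this compact set, the functions $v\mapsto\mathbb P(L_0=L,\ |v|_{S_0}\le t)$ are upper semicontinuous, and they decrease to zero by (4.4). The convergence is uniform by Dini's theorem. Now sum over $L$, using dominated convergence. ∎

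### 4.3 Summing over the contents of the gaps

Fix $\delta\in(0,1)$ and let $\epsilon$ be as in Lemma 3.1. Let $h=1+H(x_0)/\epsilon$, where $H$ denotes entropy. Let $\mathcal W_m$ be the set of words $(x_1,\dots,x_m)$ of probability at least $e^{-hm}$. Since $H(x_1,\dots,x_m)\le mH(x_0)$, Markov's inequality gives
$$|\mathcal W_m|\le e^{hm},\qquad\mathbb P\big((x_1,\dots,x_m)\notin\mathcal W_m\big)\le\epsilon .$$
For a word $w=w_1\cdots w_m$, put $g(w)=g(w_m)\cdots g(w_1)$.

**Lemma 4.3.** *Let $1\le m\le\delta\ell$ and $\eta>0$. Suppose that $\mathcal B$ is a set of $y$-words of length $\ell$ with*
$$\mu(\mathcal B)+e^{hm}\sup_v\mu\big(\mathcal S^\eta_\ell(v)\setminus\mathcal B\big)\le\epsilon.\tag{4.6}$$
*Then for each $K\geq1$ there is a set $\mathcal B'$ of words of length $n=K(m+\ell)$ such that*
$$\mu(\mathcal B')\le e^{-K}+4\beta^y_m/\delta,\qquad\sup_v\mu\big(\mathcal S_n^{\eta+10B\delta}(v)\setminus\mathcal B'\big)\le e^{-K}.$$

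*Proof.* Let $\mathcal B'$ consist of the words with more than $\delta K$ irregular indices, or with more than $2\delta K$ gaps whose $x$-word is not in $\mathcal W_m$. The bound on $\mu(\mathcal B')$ follows from Lemma 3.1(1) and from (3.4), the latter applied with the roles of gaps and blocks exchanged.

Given $v$, apply Lemma 3.1(2) to the sets
$$\mathcal B_i=\mathcal B\cup\bigcup_{w\in\mathcal W_m}\mathcal S^\eta_\ell\big(g(w)G_{t_{i-1}}v\big).$$
They are determined by $\mathbf p_i$ and have measure at most $\epsilon$ by (4.6). Outside $\mathcal B'$ and an event of probability at most $e^{-K}$, all but $4\delta K$ indices $i$ have their gap word in $\mathcal W_m$ and satisfy $\mathbf y_i\notin\mathcal B_i$.

The block of each such index multiplies $|G_tv|_{L_t}$ by at least $e^{\ell(\lambda-\eta)}$. There are at most $4\delta K\ell+Km\le5\delta n$ other time steps, and each multiplies it by at least $e^{-B}\ge e^{\lambda-2B}$. The total factor is at least $e^{n(\lambda-\eta-10B\delta)}$. ∎

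*Proof of Theorem 1.* We apply Lemma 4.3 twice. The first application uses gaps of fixed length and gives an exponentially small bound. That bound pays for long gaps in the second application.

Choose $m_0$ with $4\beta^y_{m_0}/\delta\le\epsilon/4$. By Lemma 4.2 there is $\ell_0\ge m_0/\delta$ such that (4.6) holds for $m_0,\ell_0$ with $\mathcal B=\emptyset$ and $\eta=\delta$. Hence, for all large $J$, there is a set $\mathcal B$ of words of length $\ell=J(m_0+\ell_0)$ with
$$\mu(\mathcal B)\le\epsilon/2,\qquad\sup_v\mu\big(\mathcal S_\ell^{11B\delta}(v)\setminus\mathcal B\big)\le e^{-J}.$$

Put $m=\lfloor cJ\rfloor$, where $c=\min(\delta,1/(2h))$. For large $J$, (4.6) holds for these $m,\ell,\mathcal B$ with $\eta=11B\delta$. So for every $K$, with $n'=K(m+\ell)$,
$$\sup_v\mu\big(\mathcal S_{n'}^{21B\delta}(v)\big)\le2e^{-K}+4\beta_m^y/\delta.\tag{4.7}$$

Given a large $n$, take $K=\lceil a\ln n\rceil$ and the largest $J$ for which $n'\le n$. Then $n-n'=O(\ln n)$, and $m$ is of order $n/\ln n$. Since $L_0\ne V$, some vector $v$ of a fixed orthonormal basis has $|v|_{L_0}\ge d^{-1/2}$. Thus (4.5) and (4.7) give
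$$\mathbb P\big(\ln\|G_n\|<n(\lambda-22B\delta)\big)\le C(\ln n/n)^a .$$

For the upper bound keep the same $K$, put $m=\lfloor\delta\ell\rfloor$, and take the largest $\ell$ with $K(m+\ell)\le n$. For large $n$, the set of words with $\|G_\ell\|>e^{\ell(\lambda+\delta)}$ has measure at most $\epsilon$. By (3.4) and submultiplicativity,
$$\mathbb P\big(\ln\|G_n\|>n(\lambda+8B\delta)\big)\le C(\ln n/n)^a .$$

As $\delta$ was arbitrary, the theorem holds for $j=1$. The argument is valid in any dimension, so it applies to the exterior powers of $g_n$. Since $\|\wedge^jG_n\|=s_1(G_n)\cdots s_j(G_n)$, the general case follows. ∎

## 5. Proof of the central limit theorem

Let $\gamma=(\lambda_1-\lambda_2)/2$ and fix $a'\in(1,a)$. The logarithm of $s_2(G_{-k,0})/s_1(G_{-k,0})$ changes by at most $2B$ when $k$ increases by one. Applying Theorem 1 along a geometric sequence of times with ratio close to one therefore gives
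$$\mathbb P\big(s_2(G_{-k,0})>e^{-\gamma k}s_1(G_{-k,0})\text{ for some }k\ge n\big)\le Cn^{-a'} .$$
Summing (3.1) over $k\geq n$ outside this event, we obtain
$$\mathbb E\sin\angle\big(\mathsf u(G_{-n,0}),E_0\big)\le Cn^{-a'}.\tag{5.1}$$

Let $\hat e_n$ be a unit vector in $E_n$, and put
$$\xi_n=\ln|g_n\hat e_{n-1}|-\lambda_1 .$$
These variables are bounded, stationary and adapted. They satisfy $\sum_{k=1}^n\xi_k=\ln|G_n\hat e_0|-n\lambda_1$, so $\mathbb E\xi_n=0$ by the ergodic theorem.

Replacing $E_{n-1}$ by $\mathsf u(G_{\lceil n/2\rceil,n-1})$ makes $\xi_n$ measurable for $\mathcal F^{\lceil n/2\rceil}$. By (5.1), this changes $\xi_n$ by $O(n^{-a'})$ in $L^1$. Hence (3.3) gives
$$\sum_{n\ge1}\big\|\mathbb E[\xi_n|\mathcal F_0]\big\|_{L^1}<\infty.\tag{5.2}$$

As in [He, PS], we now use Gordin's martingale approximation [Go], here in its $L^1$ form (compare [EJ]). Put $h_0=\sum_{n\ge1}\mathbb E[\xi_n|\mathcal F_0]$ and $h_n=h_0\circ\theta^n$. Then
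$$\zeta_n=\xi_n+h_n-h_{n-1}\tag{5.3}$$
is a stationary ergodic sequence of integrable martingale differences.

Since $\xi_0$ is bounded, (5.2) implies $\sum_n|\mathbb E\xi_0\xi_n|<\infty$. Thus $\mathbb E(\sum_{k=1}^n\xi_k)^2\le Cn$, and so $\mathbb E|\sum_{k=1}^n\zeta_k|\le C\sqrt n$. Burkholder's weak type inequality for the square function [Bu] gives
$$\mathbb P\Big(\frac1n\sum_{k=1}^n\zeta_k^2>t^2\Big)\le\frac{C}{t\sqrt n}\,\mathbb E\Big|\sum_{k=1}^n\zeta_k\Big|\le\frac Ct .$$
By the ergodic theorem, $\sigma^2:=\mathbb E\zeta_1^2$ is finite. The central limit theorem for stationary ergodic martingale differences [Bi] and (5.3) now give
$$n^{-1/2}\big(\ln|G_n\hat e_0|-n\lambda_1\big)\xrightarrow{\ d\ }\mathcal N(0,\sigma^2).$$

Almost surely, every vector $v=c\hat e_0+s$ with $s\in S_0$ satisfies
$$G_nv/|G_n\hat e_0|=\pm c\,\hat e_n+o(1).$$
Thus $\ln\|G_n\|-\ln|G_n\hat e_0|$ has a finite limit, which proves the assertion about the norm. The same relation proves the limit theorem in two further cases:

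- **(i)** for $\ln|G_nv|$, if $v$ is a possibly random vector with $\mathbb P(v\in S_0)=0$;
- **(ii)** for $\ln|\langle u,G_nv\rangle|$, if in addition $u$ is deterministic and $\mathbb P(u\perp E_0)=0$.

In (ii) we use that $|\langle u,\hat e_n\rangle|$ is stationary and almost surely positive. By Fubini's theorem, both conditions hold for almost all $u,v$. This proves Theorem 2. ∎

## 6. Generic families

The hypotheses of Theorem 3 are in force in this section. Algebraic independence implies that the matrices $g(i)$ are invertible.

### 6.1 Three lemmas

**Lemma 6.1.** *If $w,w'$ are words with $ww'\ne w'w$, then the commutator subgroup of $\langle g(w),g(w')\rangle$ is Zariski dense in $SL(V)$.*

*Proof.* Breuillard, Green, Guralnick and Tao [BGGT] proved that $SL_d(\mathbb C)$ contains a non-abelian free subgroup in which any two non-commuting elements generate a Zariski dense subgroup. Passing to a subgroup, we may suppose that it has rank $r$.

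Substitute its generators for $g(1),\dots,g(r)$. Then $\operatorname{Ad}g(w)$ has infinite order. By Burnside's theorem, $\operatorname{Ad}g(w)$ and $\operatorname{Ad}g(w')$ generate the algebra $\operatorname{End}(\mathfrak{sl}_d(\mathbb C))$. These two properties follow from the non-vanishing of countably many rational functions of the entries, with rational coefficients. They therefore also hold when the entries are algebraically independent.

For our matrices, the Lie algebra of the Zariski closure of $\langle g(w),g(w')\rangle$ in $PGL_d(\mathbb C)$ is thus a non-zero subspace invariant under $\operatorname{End}(\mathfrak{sl}_d(\mathbb C))$. So this closure is all of $PGL_d(\mathbb C)$. Taking commutators proves the lemma. ∎

**Lemma 6.2.** *Let $\rho$ be a rational representation of $GL(V)$ on a finite dimensional real space $W$, and let $c>0$. Let $z_n=z_0\circ\theta^n$ be random subspaces of $W$ with $z_n=\rho(cg_n)z_{n-1}$, and let $Z\subset W$ be a deterministic subspace. Then, almost surely on $\{z_0\subset Z\}$, we have $\rho(A)z_0\subset Z$ for all $A\in SL(V)$.*

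*Proof.* Consider the translates of $Z$ under the group generated by the $\rho(cg(i))$. Let $H_n$ be the intersection of those translates that contain $z_n$, with $H_n=W$ if there are none. Then $H_n$ takes countably many values and $H_n=\rho(cg_n)H_{n-1}$. On $\{z_0\subset Z\}$ we have $z_0\subset H_0\subset Z$. It suffices to show that each value $H$ of positive probability is invariant under $\rho(SL(V))$.

Call a word $w$ of length $n\geq1$ a *loop* if $\mathbb P(H_0=H_n=H,\ x_1\cdots x_n=w)>0$. For a loop, $\rho(c^ng(w))$ preserves $H$.

If all loops commuted, they would be powers of a single word $w_0$. By Poincaré recurrence, the event $\{x_1x_2\cdots=w_0w_0\cdots\}$ would have positive probability. This event is essentially invariant under a power of $\theta$, so by mixing it would have probability one. Then $x_1$ would be constant, contrary to hypothesis.

Hence two loops do not commute. The stabilizer of $H$ is Zariski closed, so it contains $SL(V)$ by Lemma 6.1. ∎

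Apply Lemma 6.2 to $E_n$, and to $S_n^\perp$ in the dual representation. Since $SL(V)$ is transitive on non-zero vectors, we obtain
$$\mathbb P(u\perp E_0)=\mathbb P(v\in S_0)=0\qquad\text{for all }u,v\ne0.\tag{6.1}$$

Write $x^-=(x_k)_{k\le0}$ and $x^+=(x_k)_{k\ge1}$.

**Lemma 6.3.** *If $\mathcal R$ is a Borel set and $(x^-,x^+)\in\mathcal R$ almost surely, then there is a deterministic sequence $y$ with $\mathbb P((x^-,y)\in\mathcal R)>0$.*

*Proof.* Choose $m$ with $\beta_{m+1}<1$. Let $\mathcal R'$ be the set of pairs $(x^-,y')$ such that $(x^-,wy')\in\mathcal R$ for some word $w$ of length $m$. It has full measure for the joint law of $x^-$ and $(x_k)_{k>m}$, and hence positive measure for the product of their laws. There are finitely many words $w$, so Fubini's theorem gives the result. ∎

### 6.2 Simplicity of the top exponent

We use Ledrappier's invariance principle [Le], in the following form. Let $T$ be a measure preserving map of a standard probability space, not necessarily invertible. Let $A$ be a linear cocycle over $T$ with $\ln\|A^{\pm1}\|$ integrable and with all Lyapunov exponents equal. Then the fibre measures of any invariant probability for the projective skew product, lying over the given measure, satisfy $A(\omega)\nu_\omega=\nu_{T\omega}$ almost surely.

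Suppose for contradiction that $\dim E_0\ge2$. By compactness of the fibres, there are equivariant random probability measures $\nu_n$ on the projective spaces of the $E_n$ [Ar, §1.5].

Apply the invariance principle to the backward shift of $x^-$, the cocycle $g_0^{-1}:E_0\to E_{-1}$, and the fibre measures $\mathbb E[\nu_0|\mathcal F_0]$. It shows that the measures $\mathbb E[\nu_n|\mathcal F_n]$ are equivariant. For $n\ge0$, therefore,
$$\mathbb E[\nu_0|\mathcal F_n]=G_{n,0}\,\mathbb E[\nu_n|\mathcal F_n]=\mathbb E[\nu_0|\mathcal F_0].$$
Letting $n\to\infty$, we see that $\nu_0$ is a function of $x^-$.

Let $\pi:V\to V/S_0$ be the quotient map, which is an isomorphism on $E_0$. The same argument, for the forward shift of $x^+$ and the cocycle $V/S_0\to V/S_1$, shows that $\pi\nu_0$ is a function of $x^+$.

Next we replace measures by tensors, following the dichotomy in Furstenberg's classical lemma on stabilizers of measures. To a probability $\nu$ on the projective space of $E$, where $\dim E\ge2$, we attach a line $t(\nu)\subset E^{\otimes N}$ for some $N$.

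- Suppose that $\nu$ gives positive mass to a proper subspace. Among such subspaces of least dimension, finitely many have maximal mass. Let $t(\nu)$ be spanned by the symmetric product of their Plücker vectors. By unique factorization, its stabilizer permutes these subspaces.
- Otherwise, by Tyler's theorem [Ty, DT], there is a positive definite $\Sigma\in E\otimes E$, unique up to a scalar, such that $\Sigma=\dim E\int\frac{v\otimes v}{\Sigma^{-1}(v,v)}\,d\nu(v)$. Let $t(\nu)$ be spanned by $\Sigma$.

In both cases $t(\nu)$ is not fixed by $SL(E)$. The construction is Borel and commutes with linear isomorphisms. In particular $t(\nu_n)$ is equivariant, and $N$ is constant by ergodicity.

Thus $t^-=t(\nu_0)$ is a function of $x^-$, the line $t^+=t(\pi\nu_0)$ is a function of $x^+$, and $\pi^{\otimes N}t^-=t^+$ almost surely. By Lemma 6.3 there are a deterministic subspace $S$, with quotient map $\pi_S$, and a deterministic line $t\subset(V/S)^{\otimes N}$ such that, with positive probability,
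$$V=E_0\oplus S\qquad\text{and}\qquad\pi_S^{\otimes N}t^-=t .$$

Let $Z$ be the preimage of $t$ in $V^{\otimes N}$. On this event $Z\cap E_0^{\otimes N}=t^-$, and Lemma 6.2 gives $A^{\otimes N}t^-\subset Z$ for all $A\in SL(V)$. Take $A$ to be any element of $SL(E_0)$, extended by the identity on $S$. Then $A^{\otimes N}t^-=t^-$, a contradiction. Hence $\lambda_1>\lambda_2$.

### 6.3 Positivity of the variance

Suppose that $\sigma=0$. Then $\zeta_n=0$ in (5.3), and the vectors $v_n=e^{-h_n}\hat e_n$ satisfy
$$g_nv_{n-1}=\pm e^{\lambda_1}v_n .$$
The vector $v_0$ is a function of $x^-$.

The sequence $(g_{1-n}^T)$ also satisfies the hypotheses of Theorem 2, with the same $\lambda_1$ and $\sigma$, since its $n$-th product is $G_{-n,0}^T$. In the same way it gives stationary non-zero vectors $u_n\in S_n^\perp$ with $g_n^Tu_n=\pm e^{\lambda_1}u_{n-1}$, where $u_0$ is a function of $x^+$.

Then $\langle u_n,v_n\rangle^2$ does not depend on $n$, so it equals a constant $\kappa>0$ almost surely. By Lemma 6.3, some deterministic vector $u$ satisfies $\mathbb P(\langle u,v_0\rangle^2=\kappa)>0$.

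Apply Lemma 6.2 with $c=e^{-\lambda_1}$ and $W=(V\otimes V)\oplus\mathbb R$, the action on $\mathbb R$ being trivial. Take $z_n$ to be the line through $(v_n\otimes v_n,1)$, and take $Z=\{(M,s):\langle u\otimes u,M\rangle=\kappa s\}$. With positive probability, $\langle u,Av_0\rangle^2=\kappa$ for all $A\in SL(V)$. This contradicts the transitivity of $SL(V)$ on non-zero vectors. Hence $\sigma>0$.

Together with (6.1) and cases (i) and (ii) of §5, this proves Theorem 3. ∎

### 6.4 Proof of the Corollary

Let $V$ be the space of traceless Hermitian matrices, and let $g(i)=\phi_i|_V$. Restriction to $V$ maps the affine hull of the channels onto $\operatorname{End}(V)$. So for almost every tuple the entries of the $g(i)$ are algebraically independent, and Theorem 3 applies to every noise in the statement. Use it with $v=X-X'$ and with $u$ the traceless part of $Y$. This gives the main assertion and (1).

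Almost every channel is an interior point of the set of channels. It is then a proper convex combination of a channel and the completely depolarizing channel, so it strictly contracts the trace norm on $V$. Hence $\lambda=\lambda_1<0$, and $Z_n$ exists.

Finally, $\Phi^{(n)}(X)-Z_n=G_n(X-Z_0)$. By (6.1), the events $\{X-Z_0\in S_0\}$ for distinct $X$ intersect in null sets. So all but countably many of them are null, and case (i) of §5 gives (2). ∎

## 7. Continuous noise

We prove Theorem 4 by successive perturbations. At rare times we turn the expanded line almost onto the contracted line. This exchange of Oseledets directions is the mechanism of the Mañé–Bochi theorem [Boc]. The turn depends on the whole past and future, and the task is to hide this dependence from the mixing coefficients.

We identify both angles and lines in $\mathbb R^2$ with points of $\mathbb T=\mathbb R/\pi\mathbb Z$. The resulting sign ambiguity in $R(x)$ affects neither norms nor lines. Distance on $\mathbb T$ is written $|\cdot|$.

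Call a stationary ergodic sequence of angles *admissible with rate $c>0$* if the matrices $g_n=R(x_n)\Delta$ satisfy the following two conditions.

**(A)** There is $\tau\in(0,1]$ such that, for all integers $0=t_0\le t_1\le\dots\le t_j=t$,
$$\mathbb E\prod_{i=1}^j\|G_{t_{i-1},t_i}\|^{-\tau}\le e^{-\tau ct}.$$

**(B)** The mixing coefficients $\hat\beta_m$ of the process $(x_n,E_n,S_n)$ decay exponentially.

By Jensen's inequality, (A) persists when $\tau$ is decreased, and it implies $\mathbb E\ln\|G_t\|\ge ct$. The sequence $x_n\equiv0$ is admissible with rate $1$.

Let $E_n^{(t)}=\mathsf u(G_{n-t,n})$ and $S_n^{(t)}=\mathsf u(G_{n,n+t}^T)^\perp$. Here $s_2/s_1=\|G\|^{-2}\le\|G\|^{-\tau}$, so (A) and (3.1) give
$$\mathbb E|E_n-E_n^{(t)}|+\mathbb E|S_n-S_n^{(t)}|\le Ce^{-\tau ct}.\tag{7.1}$$

### 7.1 One perturbation

Let $x$ be admissible with rate $c$ and top exponent $\lambda$. Given positive integers $Q,N$, put
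$$n=QN,\qquad p=1/n,\qquad\varepsilon=e^{-N}.$$
Let the $\chi_k$ be Bernoulli variables with parameter $p$, and let the $U_k$ be uniform on $[-1,1]$, all independent of each other and of $x$. Call $k$ a *mark* if $\chi_k=1$, and define
$$x_k'=x_k+\chi_k\,(S_k-E_k+\varepsilon U_k).$$
Primes denote objects built from $x'$. At a mark, $g'_k$ sends $E_{k-1}$ to within $\varepsilon$ of $S_k$.

**Proposition 7.1.** *There is $C_0\geq1$, depending only on the law of $x$, with the following property. If $C_0/Q<c$, then (1) and (2) hold for all large $N$, and (3) holds for every $\eta>0$.*

1. *The sequence $x'$ is admissible with rate $c-C_0/Q$.*
2. *$\beta'_m\le\min\{\hat\beta_m,\ \beta_m+C_0/Q\}$ for all $m\ge1$.*
3. *If $\Pi$ is the number of marks in $[1,n]$, then*
$$\limsup_{N\to\infty}\mathbb P\big(\big|\ln\|G_n'\|-n\lambda+N\Pi\big|>\eta N\big)\le C_0/Q .$$

*Proof of (2).* The angle $x'_k$ is a function of $\Xi_k=(x_k,E_k,S_k,\chi_k,U_k)$, and the process $\Xi$ has mixing coefficients $\hat\beta_m$. Hence $\beta'_m\le\hat\beta_m$. In particular $x'$ is ergodic.

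For the second bound, modify the definition of $x'_k$. For $k\le0$ replace $S_k$ by $S_k^{(-k)}$, and for $k\ge m$ replace $E_k$ by $E_k^{(k-m)}$. The modified past and future are functions of $(x_k,\chi_k,U_k)_{k\le0}$ and $(x_k,\chi_k,U_k)_{k\ge m}$ respectively. Their $\beta$-coefficient is thus at most $\beta_m$.

Given $x$ and $\chi$, the coordinates are independent, and each marked coordinate is uniform on an arc of length $2\varepsilon$. Moving this arc by a distance $y$ changes its law by at most $\min(1,y/\varepsilon)$ in total variation. By (7.1), the modification changes the joint law of past and future by at most
$$2p\sum_{t\ge0}\min\big(1,Ce^{N-\tau ct}\big)\le CpN=C/Q .$$
Now apply (3.2).

*Proof of (A) for $x'$.* Averaging over a small random rotation is used in a similar way by Young [Yo]. For $2\times2$ matrices $M_1,M_2$ and an angle $\alpha$, there is an angle $\alpha'$ such that, for all $U$,
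$$\|M_2R(\alpha+\varepsilon U)M_1\|\ge\|M_2\|\,\|M_1\|\,|\cos(\alpha'+\varepsilon U)| .$$
For $U$ uniform on $[-1,1]$ and $0<s\le1$, we have $\mathbb P(|\cos(\alpha'+\varepsilon U)|\le2\varepsilon s/\pi)\le s$. Thus, for $N\ge2$,
$$\mathbb E|\cos(\alpha'+\varepsilon U)|^{-1/N}\le2e\sqrt{\pi/2}\le7 .$$

Take $\tau'=1/N\le\tau$. Given a partition of $[0,t]$, condition on $x$ and $\chi$, and integrate the variables $U_k$ at the marks one at a time, starting from the last. Each mark costs a factor $7$ and adds a point to the partition. Applying (A) for $x$ to the refined partition, and then averaging over $\chi$, gives
$$\mathbb E\prod_i\|G'_{t_{i-1},t_i}\|^{-\tau'}\le(1+6p)^te^{-\tau'ct}\le e^{-\tau'(c-6/Q)t}.$$
In particular, $x'$ satisfies an estimate of the form (7.1).

*Proof of (B) for $x'$.* In this part $Q$ and $N$ are fixed, and constants may depend on them. Let $m=6t$. By equivariance, $\hat\beta'_{m+1}$ is the $\beta$-coefficient of the two random elements
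$$\big((x_k')_{k\le0},S_0'\big)\qquad\text{and}\qquad\big((x'_k)_{k>m},E_m'\big).\tag{7.2}$$

Let $i$ be the first mark in $[1,t]$ and $j$ the last mark in $(5t,6t]$. Put $H=\Delta E'_{j-1}$. With matrices acting on lines,
$$S_0'=(\Delta G'_{0,i-1})^{-1}(S_i'-x_i'),\qquad E_m'=G'_{j,m}(H+x_j').\tag{7.3}$$
Let $\tilde S=S_i'^{(t)}$ and $\tilde H=\Delta E_{j-1}'^{(t)}$. Put $\delta=e^{-\kappa t}$, with $\kappa>0$ small. By (7.1) for $x'$ and a union bound over the positions of the marks, with probability $1-O(\delta)$ both marks exist and
$$|S_i'-\tilde S|\le\varepsilon\delta,\qquad|H-\tilde H|\le\varepsilon\delta.\tag{7.4}$$

Substitute $\tilde S$ and $\tilde H$ for $S_i'$ and $H$ in (7.3), and set the result equal to $0$ when the relevant mark is missing. The two elements in (7.2) then become functions of $(\Xi_k)_{k\le2t}$ and of $(\Xi_k)_{k>4t}$. By (3.2), it suffices to show that this substitution changes their joint law by $O(\delta)$ in total variation.

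Condition on $x$, on $\chi$, and on all the $U_k$ except $U_i$ and $U_j$. This fixes $\tilde S$, $\tilde H$, the matrices in (7.3), and the angles in (7.2). Moreover,
$$S_i'=(\Delta G'_{i,j-1})^{-1}(S_j'-x_j'),\qquad H=\Delta G'_{i,j-1}(\Delta E'_{i-1}+x_i').$$
So $S_i'$ depends only on $U_j$, through an orientation reversing homeomorphism of $\mathbb T$. Likewise $H$ depends only on $U_i$, through an orientation preserving one. Write
$$S_i'=\tilde S-\varepsilon f_1(U_j),\qquad H=\tilde H+\varepsilon f_2(U_i).$$
The set of $(U_i,U_j)$ satisfying (7.4) is a product $I\times J$, where each of $I,J$ is a union of at most two intervals. On each interval the corresponding function is continuous, increasing and bounded by $\delta$ in absolute value. We must compare the law of
$$\big(U_i+f_1(U_j),\ U_j+f_2(U_i)\big)\tag{7.5}$$
with the law of $(U_i,U_j)$.

Let $I_1\times J_1$ be one of the rectangles in $I\times J$. Let $I_1^\circ,J_1^\circ$ be the intervals shortened by $\delta$ at each end. We claim that the image of Lebesgue measure on $I_1\times J_1$ under (7.5) dominates Lebesgue measure on $I_1^\circ\times J_1^\circ$.

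The change of variables from $(U_i,U_j)$ to $(U_i,y)$, with $y=U_j+f_2(U_i)$, preserves area. For fixed $y\in J_1^\circ$, the first coordinate in (7.5) is
$$F(U_i)=U_i+f_1\big(y-f_2(U_i)\big),$$
which is defined on all of $I_1$. The function $F(s)-s$ is continuous, non-increasing and bounded by $\delta$ in absolute value. For $z\in I_1^\circ$, let $\psi(z)$ be the first point at which $F=z$. Then $\psi$ is increasing, and for $z<z'$,
$$z'-z=F(\psi(z'))-F(\psi(z))\le\psi(z')-\psi(z).$$
Thus, for a Borel set $A\subset I_1^\circ$, the set $F^{-1}(A)\supset\psi(A)$ has measure at least that of $A$. This proves the claim.

The conditional total variation distance is therefore at most $4\delta$ plus the conditional probability that (7.4) fails. Its mean is $O(\delta)$. Hence $\hat\beta'_{6t+1}\le\hat\beta_{2t}+O(e^{-\kappa t})$, which completes the proof of (1).

*Proof of (3).* The marks cut $[0,n]$ into intervals of lengths $\ell_0,\dots,\ell_\Pi$. Consider the event
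$$2\lambda\min_i\ell_i\ge(\Pi+1)N.\tag{7.6}$$
It holds when $\Pi=0$, since $\lambda Q>1$. As $N\to\infty$, the marks divided by $n$ converge to a Poisson process of intensity one on $[0,1]$. Given $j\geq1$ Poisson points, each spacing is less than $s$ with probability at most $js$. For a Poisson variable $j$ of mean one, the limiting probability that (7.6) fails is thus at most
$$\mathbb E[j(j+1)^2]/(2\lambda Q)=5/(\lambda Q).$$

Condition on marks satisfying (7.6). Since $\Pi$ is tight, we may suppose that it is bounded. The marks are independent of $x$, and below $o(N)$ is understood in probability.

At the times $0$, $n$ and at each mark $k$, use a basis of unit vectors in $E_k$ and $S_k$. The angle between these lines is stationary and non-zero, so the changes of basis and their inverses have norm $e^{o(N)}$. In these bases, the unperturbed product over the $i$-th interval is diagonal, with entries of modulus $e^{\lambda\ell_i+o(N)}$ and $e^{-\lambda\ell_i+o(N)}$. The extra rotation at a mark $k$ has norm $e^{o(N)}$, and its upper left entry has modulus
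$$\frac{|\sin(\varepsilon U_k)|}{|\sin(S_k-E_k)|}=e^{-N+o(N)} .$$

Expand $G_n'$ according to the coordinate used in each interval. The term that always uses the first coordinate has modulus $e^{n\lambda-N\Pi+o(N)}$. Every other term has modulus at most $e^{n\lambda-2\lambda\min_i\ell_i+o(N)}$, which is smaller by a factor $e^{-N+o(N)}$, by (7.6). Hence $\ln\|G_n'\|=n\lambda-N\Pi+o(N)$. ∎

### 7.2 Proof of Theorem 4

Start with $x^{(0)}\equiv0$ and $n_0=1$. We construct sequences $x^{(k)}$ that are admissible with rate $\frac12+2^{-k-1}$ and satisfy
$$\beta_m^{(k)}\le(1-2^{-k})\,b_m\qquad\text{for all }m\ge1.$$

Suppose that $x^{(k-1)}$ is given, with top exponent $\lambda^{(k-1)}$. Its coefficients $\hat\beta_m$ decay exponentially, so there is $M$ such that $\hat\beta_m\le b_m/2$ for $m\ge M$. Choose $Q_k$ with
$$C_0/Q_k\le2^{-k-1}\min(1,b_1,\dots,b_M).$$
Let $x^{(k)}$ be the perturbation of $x^{(k-1)}$ with parameters $Q_k,N_k$, and put $n_k=Q_kN_k$. By parts (1) and (2) of Proposition 7.1, it has the required properties when $N_k$ is large. We also take $N_k$ so large that:

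- $N_k\ge r_{n_k}$, which is possible because $r_n=o(n)$;
- $n_k\ge2^kn_{k-1}$;
- the probability in Proposition 7.1(3), with $\eta=1/k$, is at most $2^{-k}$.

A given coordinate changes at stage $k$ with probability at most $1/n_k$, and these numbers are summable. So each coordinate is eventually constant, and the limit $x$ is stationary.

Finite dimensional laws converge in total variation. The coefficient $\beta_m$ is the supremum of the corresponding coefficients of finite blocks, so (3.2) gives $\beta_m\le b_m$. We may assume from the start that $b_m\to0$, and then $x$ is ergodic. Also,
$$\mathbb E\ln\|G_t\|=\lim_k\mathbb E\ln\|G_t^{(k)}\|\ge t/2$$
for every $t$, so $\lambda_1\ge\frac12$. The determinants equal one, so $\lambda_2=-\lambda_1$.

Finally, $x$ differs from $x^{(k)}$ on $[1,n_k]$ with probability at most $n_k\sum_{l>k}1/n_l$, which tends to zero. Let $\Pi_k$ be the number of marks of stage $k$ in $[1,n_k]$. Then
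$$\frac{n_k\lambda^{(k-1)}-\ln\|G_{n_k}\|}{N_k}-\Pi_k\ \longrightarrow\ 0\qquad\text{in probability.}$$
The variable $\Pi_k$ is binomial with parameters $n_k$ and $1/n_k$, so it converges in distribution to a Poisson variable of mean one. ∎
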